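# Small-Signal and Global Stability of Brayton-Moser Systems with One Capacitor or One Inductor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonlinear RLC circuits in Brayton-Moser form, with constant inductances and capacitances and possibly non-monotone resistors. The incremental matrices of the resistive part are assumed to lie in a compact convex set, each element of which defines a linear circuit. For circuits of any order with only one capacitor, or only one inductor, we prove that all the nonlinear circuits of such a class are globally exponentially stable if and only if all the linear ones are. For one-capacitor circuits with voltage sources, we also give a necessary and sufficient small-signal condition for a strict power-based dissipation inequality to hold throughout the class. As a consequence, Kalman's conjecture holds for every strictly proper transfer function of degree $n$ whose Cauchy index has modulus at least $n-2$. This contains the known case $n\le 3$. The stability theorem fails with two inductors and two capacitors. It also fails if stability is required only of the Jacobians, instead of the whole convex set. The results give exact tuning rules for the output and input shaping controllers of these circuits, and an exact load limit for DC-DC converters feeding a common bus at constant duty cycles.

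## I. Introduction

The Brayton-Moser (BM) equations describe a nonlinear RLC circuit as the gradient system of a mixed-potential function $P$ [2]. The underlying metric is indefinite, with one sign for the inductors and the other for the capacitors. For this reason $P$ is not monotone along solutions, and the circuit may oscillate. A central aim of the theory is to decide when it does not. The classical answers transform $P$ into a Lyapunov function [2], [3] or a storage function [4], under sufficient conditions on the parameters.

Kosaraju, Cucuzzella, Scherpen and Pasumarthy [1] remove these conditions for linear passive resistors. They differentiate the circuit equations and use the Krasovskii function

$$
S=\tfrac12\|\dot I\|_L^2+\tfrac12\|\dot V\|_C^2 \tag{1}
$$

as storage function. This leads to their *output shaping* and *input shaping* controllers. Nonlinear loads, such as constant power loads, are left for future work. The obstacle is that $S$ can increase as soon as one resistor has negative slope. Later works restrict the state to the region of positive slopes [5], restore the sign by feedback [6], or use indefinite quadratic storage functions [7]. All these conditions are sufficient only.

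### A. Motivation and Main Contributions

There is an obvious *necessary* condition. If a circuit is to be stable for all resistors with slopes in given intervals, then every linear circuit with such slopes must be stable. This is the small-signal test used in practice. Whenever it is also sufficient, no better condition exists.

For general systems the test is not sufficient. With one nonlinearity, its sufficiency is Kalman's conjecture [8], which is true up to order three [10] and false from order four [10], [11]. The related Markus-Yamabe conjecture [9] fails from order three [12], even through periodic orbits [13]. Positive results in higher order concern special linear parts, such as negative imaginary or positive ones [14], [15]. Otherwise one searches for a multiplier, case by case [16], [17].

We show that for BM systems the answer is decided by the smaller of the numbers of inductors and capacitors. Throughout, $L$ and $C$ are constant and the incremental matrices lie in a compact convex set. The main contributions are the following:

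(i) With one capacitor or one inductor, the small-signal test is necessary and sufficient for global exponential stability of the class (Theorem 3). The order and the number of nonlinear resistors are arbitrary. A related test excludes bounded oscillations in circuits with several equilibria (Theorem 2).

(ii) With one capacitor and voltage sources, we characterize the classes that satisfy a strict form of the power-based dissipation inequality of [4] (Theorem 1).

(iii) Kalman's conjecture holds for strictly proper transfer functions of degree $n$ with Cauchy index of modulus at least $n-2$. It also holds for the corresponding symmetric multivariable systems (Corollary 1).

(iv) The stability theorem fails for every other choice of the numbers of inductors and capacitors. It also fails if only the Jacobians are tested (Theorem 4).

To our knowledge, (i)–(iii) are new beyond the special cases recalled above. The key step is an inequality for curves in a space with a Lorentzian metric (Lemma 2). It pairs the instants at which $P$ increases with earlier instants at which $P$ decreases at least as much. The pairing is in the spirit of Riesz's rising sun lemma. We also use Pontryagin's eigenvector theorem [18], a continuation argument as in [19], and Willems' available storage [20].

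### B. Outline

Section II states the assumptions and the problem. Section III contains the passivity and stability results, and Section IV applies them to power converters. Section V concludes. The counterexamples are constructed in the Appendix.

### C. Notation

The imaginary unit is $j$, and $x^*$ is the conjugate transpose of $x$. For $M>0$, $\|x\|_M^2=x^*Mx$. The Euclidean norm is $|\cdot|$, and $\mathcal K^\circ$ is the interior of $\mathcal K$. A matrix is Hurwitz if all its eigenvalues have negative real part. A supremum of nonnegative numbers over the empty set is zero.

## II. Preliminaries and Problem Formulation

### A. Nonlinear Electrical Circuits

Consider a circuit with $\sigma$ inductors, $\rho$ capacitors and $m\ge0$ voltage sources,

$$
-L\dot I=\nabla_IP(I,V)-Bu_s,\qquad C\dot V=\nabla_VP(I,V).
$$

Let $x=(I^\top,V^\top)^\top\in\mathbb R^n$, $Q=\operatorname{diag}\{-L,C\}$ and $\tilde B=(-B^\top\ 0)^\top$. Then

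$$
Q\dot x=\nabla P(x)+\tilde Bu_s. \tag{2}
$$

Inputs are continuous, so that solutions are $C^1$.

**Assumption 1** (Storage elements). $L$ and $C$ are constant, symmetric and positive definite.

**Assumption 2** (Incremental matrices). $\mathcal H$ is a nonempty compact convex set of real symmetric matrices. The function $P$ is $C^1$ near a set $\mathcal X\subseteq\mathbb R^n$, and for all $x,x'\in\mathcal X$ there is $H\in\mathcal H$ with

$$
\nabla P(x)-\nabla P(x')=H(x-x'). \tag{3}
$$

We call such a $P$ *admissible on $\mathcal X$*. If $\mathcal X$ is convex and $P$ is $C^2$, it suffices that $\nabla^2P\in\mathcal H$ on $\mathcal X$. No sign condition is imposed.

**Remark 1** (Two-terminal resistors). Let $\nabla P(x)=H_0x+p+\sum_kb_k\psi_k(b_k^\top x)$, with $H_0$ symmetric and the difference quotients (*slopes*) of $\psi_k$ in compact intervals $\Theta_k$. Then one can take

$$
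\mathcal H=\Big\{H_0+\sum_k\theta_kb_kb_k^\top:\ \theta_k\in\Theta_k\Big\}.
$$

Suppose that the $b_k$ are linearly independent, the $\psi_k$ are $C^1$ and the intervals are the smallest possible. Then $\mathcal H$ is exactly the closure of the set of Hessians of $P$.

**Remark 2** (Constant inputs). A constant input can be absorbed into $P$ without changing $\mathcal H$. We always do so, and then set $m=0$. The averaged switched circuits of [1] have the form (2) at every constant duty cycle.

**Remark 3** (Duality). A linear change of coordinates brings any nonsingular symmetric $Q$ to the form $\operatorname{diag}\{-L,C\}$. Multiplying (2) by $-1$ exchanges $\sigma$ and $\rho$. Hence every result for one capacitor has a counterpart for one inductor, with the roles of currents and voltages exchanged.

Define

$$
\langle x,y\rangle=y^*Qx,\qquad q(x)=\langle x,x\rangle=\|V\|_C^2-\|I\|_L^2,\qquad \|x\|^2=\|V\|_C^2+\|I\|_L^2.
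$$

Then $S=\frac12\|\dot x\|^2$ and $|\langle x,y\rangle|\le\|x\|\|y\|$. Multiplying (2) by $\dot x^\top$ gives the BM identity

$$
\frac{d}{dt}P(x)=q(\dot x)+u_s^\top B^\top\dot I. \tag{4}
$$

### B. Small-Signal Circuits

Every symmetric $H$ defines a linear circuit $Q\dot x=Hx+\tilde Bu_s$. A *forced mode* of $H$ is a pair $(\lambda,\phi)\in\mathbb C\times\mathbb C^n$, with $\phi\ne0$, such that

$$
\lambda Q\phi=H\phi+\tilde B\nu\quad\text{for some }\nu\in\mathbb C^m. \tag{5}
$$

It is a *mode* if one can take $\nu=0$. It is *electric* if $q(\phi)\ge0$, that is, if it stores at least as much electric as magnetic energy. For a mode, $\lambda q(\phi)=\phi^*H\phi$ is real. Hence every mode with nonreal $\lambda$ has $q(\phi)=0$ and is electric.

### C. Problem Formulation

**Objective 1** (Exactness of the small-signal test). Find all pairs $(\sigma,\rho)$ with the following property. Whenever $Q^{-1}H$ is Hurwitz for all $H\in\mathcal H$, every circuit (2) with constant input and $P$ admissible on $\mathbb R^n$ has a globally asymptotically stable equilibrium.

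## III. The Proposed Approach

In this section we first turn the small-signal information into a cone property. We then show that this property bounds the integral of $q(\dot x)$ in (4). Passivity and stability follow from that bound.

### A. A Cone Property

Let $\rho=1$ and define the closed convex pointed cone

$$
\mathcal K=\{x\in\mathbb R^n:\ \sqrt C\,V\ge\|I\|_L\}.
$$

We use two elementary facts.

**(F1)** Let $\phi,w\in\mathbb C^n$ with $\phi\neq0$, $q(\phi)\ge0$ and $\langle w,\phi\rangle=0$. Then $q(w)\le0$, and equality implies that $w$ is a multiple of $\phi$.

Indeed, the voltage entry of $\phi$ is nonzero, so $w-c\phi$ has zero voltage entry for some $c$. Hence $q(w)+|c|^2q(\phi)=q(w-c\phi)\le0$, and the inequality is strict unless $w=c\phi$.

**(F2)** A real $\xi$ has $q(\xi)>0$ if and only if $\xi\in\pm\mathcal K^\circ$. Moreover, $\mathcal K+\mathcal K^\circ\subseteq\mathcal K^\circ$. For $\xi,\eta\in\mathcal K$ we have $\langle\xi,\eta\rangle\ge0$, strictly if $\xi\ne0$ and $\eta\in\mathcal K^\circ$.

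This follows from the triangle and Cauchy-Schwarz inequalities. Part (a) of the next lemma is classical [18], and we include its short proof.

**Lemma 1** (Electric modes). *Let Assumption 1 hold, $\rho=1$, and let $H$ be real and symmetric.*

*(a) $H$ has an electric mode. The number $\alpha(H)=\operatorname{Re}\lambda$ is the same for all its electric modes, and it depends continuously on $H$.*

*(b) Suppose that every electric forced mode of $H$ has $\operatorname{Re}\lambda<0$. If $\xi,\eta\in\mathcal K$ and $Q\eta=H\xi+\tilde B\nu$ for some $\nu\in\mathbb R^m$, then $\xi=\eta=0$.*

*Proof.* For part (a), note that $Q^{-1}H$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Take an invariant subspace of $\mathbb C^n$ of maximal dimension among those on which $q$ is negative definite. Its orthogonal complement for $\langle\cdot,\cdot\rangle$ is nonzero and invariant, so it contains an eigenvector $\phi$. By maximality, $q(\phi)\ge0$.

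Let $(\lambda,\phi)$ and $(\lambda',\phi')$ be electric modes with $\lambda'\ne\bar\lambda$. Then $\langle\phi',\phi\rangle=0$. By (F1) the two vectors are parallel, so $\lambda'=\lambda$. Thus $\alpha$ is well defined.

If $H_k\to H$, any sequence of electric modes of the $H_k$ with $\|\phi_k\|=1$ is bounded. Its limit points are electric modes of $H$. This proves continuity.

For part (b), if $\xi=0$ then $\eta$ has zero voltage entry, so $\eta=0$. Suppose $\xi\ne0$. We claim that there is an electric forced mode $(\lambda,\phi)$ with

$$
\langle\eta-\bar\lambda\xi,\phi\rangle=0. \tag{6}
$$

If $\tilde B^\top\xi\ne0$, choose a real symmetric $\Delta$ with $\Delta\tilde B^\top\xi=\nu$, and put $H'=H+\tilde B\Delta\tilde B^\top$. Then $Q\eta=H'\xi$. An electric mode of $H'$ is a forced mode of $H$, and the left side of (6) equals $\phi^*(H'-\bar\lambda Q)\xi=0$.

If $\tilde B^\top\xi=0$, restrict the forms $Q$ and $H$ to $\ker\tilde B^\top$. The result is again a linear circuit with one capacitor. By part (a) there is $\phi\in\ker\tilde B^\top$, with $\phi\neq0$ and $q(\phi)\ge0$, such that $(H-\lambda Q)\phi$ annihilates $\ker\tilde B^\top$. This is an electric forced mode. The left side of (6) equals $\phi^*(H-\bar\lambda Q)\xi+\phi^*\tilde B\nu=0$. The claim follows.

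By (6) and (F1),

$$
0\ge q(\eta-\bar\lambda\xi)=q(\eta)-2\operatorname{Re}\lambda\,\langle\eta,\xi\rangle+|\lambda|^2q(\xi).
$$

Since $\operatorname{Re}\lambda<0$, all three terms are nonnegative by (F2). Hence $\langle\eta,\xi\rangle=0$. By (F1), $\eta=c\,\xi$, and $c\ge0$ because $\mathcal K$ is pointed. Then $(c,\xi)$ is an electric forced mode, which contradicts the hypothesis. ∎

### B. An Inequality for Curves

The next lemma concerns arbitrary curves and does not use (2).

**Lemma 2** (Pairing inequality). *Let Assumption 1 hold and $\rho=1$. Let $x:[a,b]\to\mathbb R^n$ be a $C^1$ curve such that, for all $t,r\in[a,b]$,*

$$
x(t)-x(r)\in\mathcal K\quad\Longrightarrow\quad\dot x(t)-\dot x(r)\notin\mathcal K^\circ. \tag{7}
$$

*Let $\mathcal T$ be the set of $t$ for which $\dot x(t)$ and $x(t)-x(a)$ both lie in $\mathcal K$, or both lie in $-\mathcal K$. Then*

$$
\int_a^bq(\dot x)\,dt\le2C\,\sup_{t\in\mathcal T}|\dot V(t)|\ \sup_{t\in\mathcal T}|V(t)-V(a)|. \tag{8}
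$$

*Proof.* Consider the open sets $T_\pm=\{t\in(a,b):\dot x(t)\in\pm\mathcal K^\circ\}$, and let $g=\max\{0,-q(\dot x)\}$. By (F2),

$$
\int_a^bq(\dot x)\,dt=\int_{T_+\cup T_-}q(\dot x)\,dt-\int_a^bg\,dt. \tag{9}
$$

The curve $-x$ also satisfies (7), with $T_+$ and $T_-$ exchanged. Hence what we prove for $T_+$ holds also for $T_-$.

*Step 1: the pairing.* For $t\in T_\pm$, let $\tau(t)$ be the least $s\in[a,t)$ such that

$$
\pm\big(x(t)-x(r)\big)\in\mathcal K^\circ\quad\text{for all }r\in(s,t).
$$

It exists because $\pm\dot x\in\mathcal K^\circ$ near $t$. By continuity, $\pm(x(t)-x(\tau(t)))\in\mathcal K$.

Split $T_\pm$ into the set $N_\pm$ where $\tau=a$ and the set $M_\pm$ where $\tau>a$. By the minimality of $\tau$,

$$
q\big(x(t)-x(\tau(t))\big)=0\qquad\text{for }t\in M_\pm. \tag{10}
$$

Let $t<t'$ lie in the same component of $T_+$. Then $x(t')-x(r)\in\mathcal K^\circ$ for $r\in[t,t')$. For $r\in[\tau(t),t]$ we also have

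$$
x(t')-x(r)=\big(x(t')-x(t)\big)+\big(x(t)-x(r)\big)\in\mathcal K^\circ.
$$

Hence $\tau(t')\le\tau(t)$. So $\tau$ is monotone on each component, and $M_+$ meets each component in an interval. Consequently, almost every $t\in M_+$ is an interior point of $M_+$ at which $\tau$ is differentiable.

*Step 2: $\tau$ is injective on $M_+\cup M_-$.* Suppose $\tau(t)=\tau(t')=s$.

If $t<t'$ both lie in $M_+$, then $t\in(s,t')$, so $x(t')-x(t)\in\mathcal K^\circ$. Adding $x(t)-x(s)\in\mathcal K$ gives $x(t')-x(s)\in\mathcal K^\circ$. This contradicts (10).

If $t\in M_+$ and $t'\in M_-$, then $x(t)-x(s)$ and $x(s)-x(t')$ lie in $\mathcal K$, and so does their sum $x(t)-x(t')$. But $\dot x(t)-\dot x(t')\in\mathcal K^\circ$. This contradicts (7).

*Step 3: comparison of paired instants.* Let $t$ be an interior point of $M_+$ at which $\tau$ is differentiable. Put

$$
\xi=x(t)-x(\tau(t)),\qquad v=\dot x(t),\qquad w=\dot x(\tau(t)),\qquad k=-\dot\tau(t)\ge0.
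$$

By (7), $v-w\notin\mathcal K^\circ$.

We first show that $\xi\ne0$. Otherwise $x(\tau(t))-x(r)\in\mathcal K^\circ$ for $r$ slightly larger than $\tau(t)$. This gives $-w\in\mathcal K$ and hence $v-w\in\mathcal K^\circ$, a contradiction.

Differentiating (10) gives $\langle\xi,v+kw\rangle=0$. By (F1),

$$
q(v+kw)\le0.
$$

By (F2), $\langle\xi,v\rangle>0$. Hence $\langle\xi,w\rangle<0$ and $\langle\xi,v-w\rangle>0$, so that $v-w\notin-\mathcal K$. Since also $v-w\notin\mathcal K^\circ$, we get

$$
q(v-w)\le0.
$$

Expanding the two quadratic forms shows that

$$
(1+k)\big(q(v)+k\,q(w)\big)=q(v+kw)+k\,q(v-w)\le0.
$$

Therefore $q(\dot x(t))\le g(\tau(t))\,|\dot\tau(t)|$ almost everywhere on $M_+\cup M_-$.

*Step 4: integration.* We use the following change of variables formula [21, Theorem 263D]. If a real function $\tau$ is injective on a measurable set $E$ and differentiable at every point of $E$, then $\int_Eg(\tau)|\dot\tau|\,dt=\int_{\tau(E)}g\,dt$ for every continuous $g\ge0$. After removing a null set, Steps 2 and 3 give

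$$
\int_{M_+\cup M_-}q(\dot x)\,dt\le\int_a^bg\,dt.
$$

In view of (9), it remains to bound the integrals over $N_\pm$. These sets lie in $\mathcal T$. For $t\in N_+$ we have $V(t)>V(r)$ for all $r\in(a,t)$. Hence $V$ is injective on $N_+$, and $V\geq V(a)$ there. The same formula gives

$$
\int_{N_+}|\dot V|\,dt\le\sup_{\mathcal T}|V-V(a)|.
$$

The same bound holds for $N_-$. Since $q(\dot x)\le C\dot V^2$, inequality (8) follows. ∎

### C. A New Passivity Property

We now combine the two lemmas with the BM identity.

**Theorem 1** (Power-based dissipation inequality). *Let Assumption 1 hold, $\rho=1$, and let $\mathcal H$ be as in Assumption 2. The following statements are equivalent:*

*(i) Every electric forced mode of every $H\in\mathcal H$ has $\operatorname{Re}\lambda<0$.*

*(ii) There exist $\varepsilon,\kappa>0$ such that, for every $\mathcal X$, every $P$ admissible on $\mathcal X$ and every solution $x:[a,b]\to\mathcal X$ of (2),*

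$$
P(x(b))+\varepsilon\int_a^bS\,dt\le P(x(a))+\kappa S(a)+\int_a^bu_s^\top B^\top\dot I\,dt. \tag{11}
$$

*If they hold, each such circuit has a storage function $W(x,u_s)$ with $P\le W\le P+\kappa S$ such that, along all solutions in $\mathcal X$,*

$$
W\big|_{t=b}-W\big|_{t=a}\le\int_a^b\big(u_s^\top B^\top\dot I-\varepsilon S\big)\,dt. \tag{12}
$$

*In particular, if $\mathcal X$ is compact, the circuit is passive on $\mathcal X$ with port-variables $u_s$ and $B^\top\dot I$.*

*Proof.* By (4), inequality (11) is equivalent to

$$
\int_a^b\big(q(\dot x)+\varepsilon S\big)\,dt\le\kappa S(a). \tag{13}
$$

Assume (i). The set

$$
\mathcal Z=\{(\xi,\eta):\ Q\eta-H\xi\in\operatorname{range}\tilde B\text{ for some }H\in\mathcal H\}
$$

is closed, because $\mathcal H$ is compact. It is invariant under multiplication by real scalars. By Lemma 1(b), it meets $\mathcal K\times\mathcal K$ only at the origin.

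For $\delta\in(0,1)$, replace $L$ and $C$ by $(1-\delta)L$ and $(1+\delta)C$ in the definitions of $q$ and $\mathcal K$. This gives the form $q+\delta\|\cdot\|^2$ and a closed cone $\mathcal K_\delta$. These cones decrease to $\mathcal K$ as $\delta\downarrow0$. By compactness of the unit sphere, we can fix $\delta$ with

$$
\mathcal Z\cap(\mathcal K_\delta\times\mathcal K_\delta)=\{0\}. \tag{14}
$$

Again by compactness, there is $c>0$ such that

$$
\operatorname{dist}(\eta,\mathcal K_\delta)\ge c\,(\|\xi\|+\|\eta\|)\quad\text{for all }(\xi,\eta)\in\mathcal Z\text{ with }\xi\in\mathcal K_\delta, \tag{15}
$$

where the distance is taken in the norm $\|\cdot\|$.

Along a solution in $\mathcal X$, (2) and (3) give $(x(t)-x(r),\dot x(t)-\dot x(r))\in\mathcal Z$. By (14), the solution satisfies (7) for the cone $\mathcal K_\delta$.

Let $t$ belong to the corresponding set $\mathcal T$, and take $(\xi,\eta)=\pm(x(t)-x(a),\dot x(t)-\dot x(a))$ with the appropriate sign. Then $\xi\in\mathcal K_\delta$ and $\operatorname{dist}(\eta,\mathcal K_\delta)\le\|\dot x(a)\|$. By (15),

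$$
\|x(t)-x(a)\|\le c^{-1}\|\dot x(a)\|,\qquad\|\dot x(t)\|\le(1+c^{-1})\|\dot x(a)\|.
$$

Lemma 2, applied with $(1-\delta)L$ and $(1+\delta)C$, now gives (13) with $\varepsilon=2\delta$ and $\kappa=8c^{-1}(1+c^{-1})$.

Conversely, assume (ii), and let $(\lambda,\phi)$ be an electric forced mode with $\nu$ as in (5). Put $h(t)=\int_0^te^{\lambda r}dr$. Then $x=h\phi$ and $u_s=h\nu$ satisfy

$$
Q\dot x=Hx+Q\phi+\tilde Bu_s.
$$

Their real and imaginary parts solve (2) for two potentials with constant Hessian $H$. Adding the two inequalities (13) gives

$$
\Big(q(\phi)+\frac\varepsilon2\|\phi\|^2\Big)\int_0^Te^{2t\operatorname{Re}\lambda}\,dt\le\frac\kappa2\|\phi\|^2\quad\text{for all }T>0.
$$

Hence $\operatorname{Re}\lambda<0$.

Finally, define $W$ at a point $(x_0,u_0)$ as the supremum of

$$
P(x(T))+\int_0^T\big(\varepsilon S-u_s^\top B^\top\dot I\big)\,dt
$$

over all $T\ge0$ and all solutions in $\mathcal X$ with $x(0)=x_0$ and $u_s(0)=u_0$. Taking $T=0$ gives $W\ge P$, and (11) gives $W\le P+\kappa S$. Concatenating solutions gives (12). On a compact $\mathcal X$, the function $P$ is bounded below, and so is $W$. ∎

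**Remark 4** (Role of the Krasovskii function). The function $S$ need not decrease, and neither need any combination of $P$ and $S$. Only the initial value of $S$ appears on the right of (11). It pays for the instants that Lemma 2 leaves unpaired.

### D. Convergence and Global Stability

The first consequence allows several equilibria.

**Theorem 2** (Absence of oscillations). *Let Assumptions 1 and 2 hold, with $\rho=1$ and constant input. Suppose that, for every $H\in\mathcal H$,*

*(i) $Q^{-1}H$ has no nonzero imaginary eigenvalue, and*

*(ii) $q(\phi)<0$ for every nonzero $\phi\in\ker H$.*

*Then every solution that stays in a compact subset of $\mathcal X$ for $t\ge0$ satisfies $\int_0^\infty S\,dt<\infty$ and converges to the set of equilibria.*

*Proof.* The two conditions state that $\alpha(H)\ne0$. Since $\alpha$ is continuous and $\mathcal H$ is connected, $\alpha$ has constant sign on $\mathcal H$.

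If the sign is negative, apply Theorem 1 with $m=0$. If it is positive, apply Theorem 1 to $t\mapsto x(T-t)$. This curve solves (2) with potential $-P$ and set $-\mathcal H$. In both cases

$$
\varepsilon\int_0^TS\,dt\le2\max|P|+\kappa\max S,
$$

where the maxima are taken over the compact set.

Since $S$ is a continuous function of $x$ and $\dot x$ is bounded, $S$ is uniformly continuous in time. By Barbalat's lemma, $S\to0$. Hence every limit point of the solution is an equilibrium. ∎

We can now prove the main result. Boundedness of the solutions is part of the conclusion.

**Theorem 3** (Small-signal stability is global stability). *Let Assumption 1 hold, $\min\{\sigma,\rho\}\le1$, and let $\mathcal H$ be as in Assumption 2. The following statements are equivalent:*

*(i) $Q^{-1}H$ is Hurwitz for every $H\in\mathcal H$.*

*(ii) There exist $M,\beta>0$ such that every circuit (2) with constant input and $P$ admissible on $\mathbb R^n$ has a unique equilibrium $\bar x$, and all its solutions satisfy*

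$$
\|x(t)-\bar x\|\le Me^{-\beta t}\|x(0)-\bar x\|,\qquad t\ge0.
$$

*Proof.* Taking $P=\frac12x^\top Hx$ shows that (ii) implies (i).

Assume (i). By Remark 3 we may suppose $\rho\le1$. If $\rho=0$, we append a decoupled cell $\dot V=-V$. So let $\rho=1$.

*Step 1: the equilibrium.* By compactness there are $0<\ell\le\Lambda$ with $\ell\|\xi\|\le\|Q^{-1}H\xi\|\le\Lambda\|\xi\|$ for all $H\in\mathcal H$ and all $\xi$. Hence $f=Q^{-1}\nabla P$ satisfies

$$
\ell\|x-x'\|\le\|f(x)-f(x')\|\le\Lambda\|x-x'\|.
$$

So solutions exist for all times, and $f$ is injective with closed range. The range is open by invariance of domain. Therefore $f$ has exactly one zero. We move it to the origin and normalize $P(0)=0$.

*Step 2: an a priori estimate.* We have $P(x)=\int_0^1\langle f(rx),x\rangle\,dr$. Hence

$$
|P(x)|\le\tfrac\Lambda2\|x\|^2,\qquad\tfrac{\ell^2}2\|x\|^2\le S\le\tfrac{\Lambda^2}2\|x\|^2.
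$$

Theorem 1 with $m=0$ gives

$$
\int_a^b\|x\|^2dt\le\gamma\big(\|x(a)\|^2+\|x(b)\|^2\big),\qquad\gamma=\frac{\Lambda(1+\kappa\Lambda)}{\varepsilon\ell^2}. \tag{16}
$$

Consider a solution that tends to zero, and let $J(t)=\int_t^\infty\|x\|^2dr$. Letting $b\to\infty$ in (16) gives $J\le\gamma\|x\|^2=-\gamma\dot J$. Moreover, $\|\dot x\|\le\Lambda\|x\|$ gives $\|x(t)\|^2\le2\Lambda J(t)$. So every solution that tends to zero satisfies

$$
\|x(t)\|^2\le2\Lambda\gamma\,e^{-t/\gamma}\|x(0)\|^2. \tag{17}
$$

The constants depend only on $L$, $C$ and $\mathcal H$.

*Step 3: continuation.* Fix $H_0\in\mathcal H$ and put

$$
P_\theta=\theta P+\tfrac12(1-\theta)x^\top H_0x,\qquad\theta\in[0,1].
$$

Since $\mathcal H$ is convex, every $P_\theta$ is admissible, and Step 2 applies to it. Call $\theta$ *good* if all solutions for $P_\theta$ tend to zero. By (i), $\theta=0$ is good.

Choose $T>0$ with $2\Lambda\gamma e^{-T/\gamma}\le1/16$. Let $\theta$ be good, and let $x_\theta$ and $x_{\theta'}$ be solutions with the same initial state $x_0$. By (17), $\|x_\theta(T)\|\le\frac14\|x_0\|$. The two vector fields differ by at most $2\Lambda|\theta-\theta'|\|x\|$. Gronwall's inequality therefore gives

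$$
\|x_{\theta'}(T)-x_\theta(T)\|\le2\Lambda Te^{\Lambda T}|\theta-\theta'|\,\|x_0\|.
$$

If $|\theta-\theta'|\le(8\Lambda Te^{\Lambda T})^{-1}$, then $\|x_{\theta'}(T)\|\le\frac12\|x_0\|$ for every $x_0$. Iterating this bound shows that $\theta'$ is good.

The step size does not depend on $\theta$. Hence $\theta=1$ is good, and (17) proves (ii). ∎

**Remark 5** (No common quadratic Lyapunov function). Consider $\dot x_1=-\delta x_1+x_2$, $\dot x_2=-\theta x_1-\delta x_2$, with $\delta>0$ and $\theta\in[1,4]$. This family satisfies (i) with $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. For small $\delta$, switching $\theta$ between its extreme values at every quarter turn destabilizes it. Hence Theorem 3 cannot be obtained from a quadratic Lyapunov inequality common to all $H\in\mathcal H$, as used in Krasovskii's method.

### E. Kalman's Conjecture and the Limits of the Test

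Let $Z(s)=C_0(s-A_0)^{-1}B_0$ be a real symmetric transfer matrix, in a minimal realization of order $n$. There is a unique nonsingular symmetric $Q$ with $QA_0=A_0^\top Q$ and $QB_0=C_0^\top$ [20, Part II]. Consider the Lur'e system

$$
\dot x=A_0x-B_0\psi(C_0x), \tag{18}
$$

where $\psi$ acts componentwise and the slopes of $\psi_k$ lie in a compact interval $\Theta_k$.

For scalar $Z$, the *Cauchy index* counts the jumps of $Z$ from $-\infty$ to $+\infty$ along the real axis, minus the jumps in the opposite direction.

**Corollary 1** (Kalman's conjecture). *Suppose that $Q$ has at most one positive or at most one negative eigenvalue. For scalar $Z$, this means that the Cauchy index has modulus at least $n-2$. If $A_0-B_0\operatorname{diag}\{\theta_k\}C_0$ is Hurwitz for all $\theta_k\in\Theta_k$, then (18) has a globally exponentially stable equilibrium.*

*Proof.* Multiplying (18) by $Q$ gives $Q\dot x=QA_0x-C_0^\top\psi(C_0x)$. The claim follows from Remarks 1 and 3 and Theorem 3.

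For scalar $Z$, the Hankel matrix has entries $C_0A_0^{i+k}B_0=(A_0^iB_0)^\top Q(A_0^kB_0)$, with $0\le i,k<n$. So it is congruent to $Q$. By the Hermite-Hurwitz theorem [22, Chapter XV], its signature is the Cauchy index. ∎

The condition on $Q$ always holds for $n\le3$, so this gives a new proof of the third-order theorem of [10] for compact slope intervals. In any order, it holds for example for

$$
Z(s)=\frac{b_1s+b_0}{s^2+a_1s+a_0}+\sum_k\frac{c_k}{s+p_k},
$$

where $a_1^2<4a_0$, the $p_k$ are real and the $c_k$ all have the same sign.

The next result shows that both structural hypotheses of Theorem 3 are needed. It is proved in the Appendix.

**Theorem 4** (Limits of the small-signal test).

*(a) Let $\sigma\ge2$ and $\rho\ge2$. There is a circuit (2) with one smooth scalar nonlinearity that has a nonconstant periodic solution, although Assumptions 1 and 2 hold on $\mathbb R^n$ with a segment $\mathcal H$ on which $Q^{-1}H$ is Hurwitz.*

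*(b) Let $\sigma=1$ and $\rho=2$. There are constant $L,C>0$ and a smooth $P$ with bounded Hessian such that $Q^{-1}\nabla^2P(x)$ is Hurwitz for every $x\in\mathbb R^3$, and yet (2) has a nonconstant periodic solution.*

*In both cases $m=0$.*

Theorems 3 and 4(a) settle Objective 1: the small-signal test is exact if and only if $\min\{\sigma,\rho\}\le1$.

## IV. Application to DC-DC Power Converters

### A. Output Shaping and Input Shaping

For RLC circuits, which include averaged buck converters, the two controllers of [1] are

$$
\dot u_s=-k_iB^\top(I-\bar I)-k_dB^\top\dot I\qquad\text{(output shaping)}, \tag{19}
$$

$$
k_d\dot u_s=-k_i(u_s-\bar u_s)-B^\top\dot I\qquad\text{(input shaping)}, \tag{20}
$$

with $k_i,k_d>0$. As in [1], the input is not saturated. With non-monotone resistors, not every choice of gains is stabilizing. The following result identifies exactly which ones are.

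**Corollary 2** (Exact tuning rule). *Let Assumption 1 hold and let $\mathcal H$ be as in Assumption 2. Consider either (19) with $\sigma=1$, or (20) with $\rho=1$. The closed loop has a globally exponentially stable equilibrium for every $P$ admissible on $\mathbb R^n$ if and only if the linear closed loop is Hurwitz for every $H\in\mathcal H$.*

*Proof.* For (19), put $V_c=-u_s-k_dB^\top I$. The closed loop has the form (2), with additional capacitors $1/k_i$ of voltages $V_c$ and with potential

$$
P+\tfrac{k_d}2|B^\top I|^2+V_c^\top B^\top(I-\bar I).
$$

It still has one inductor.

For (20), put $I_c=B^\top I+k_d(u_s-\bar u_s)$. The closed loop has the form (2), with additional inductors $1/k_i$ of currents $I_c$ and with potential

$$
P-\bar u_s^\top B^\top I+\tfrac1{2k_d}|I_c-B^\top I|^2.
$$

It still has one capacitor.

In both cases the incremental matrices lie in an affine image of $\mathcal H$, so Theorem 3 gives sufficiency. Quadratic potentials give necessity. ∎

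Since the equilibrium is unique, it is the desired operating point whenever that point is feasible. The first case covers a converter feeding an arbitrary resistive-capacitive network with any number of slope-restricted loads. The second covers any number of buck converters on one bus.

### B. DC Networks with a Common Bus

Consider $\sigma$ averaged converters at constant duty cycles $u_k\in(0,1)$, feeding one capacitor:

$$
-L_k\dot I_k=R_k(I_k)+\Gamma_kV-E_k,\qquad C\dot V=\sum_k\Gamma_kI_k-G(V). \tag{21}
$$

Here $\Gamma_k=1$ for a buck converter and $\Gamma_k=1-u_k$ for a boost or buck-boost converter. The $E_k$ are constants. The characteristic $R_k$ has slopes in $[\underline r_k,\overline r_k]\subset(0,\infty)$. The load $G$ has slopes in $[\underline g,\overline g]$, where $\overline g\ge0$.

For a vector $r$ of slopes, let $\omega(r)$ be the least $\omega\ge0$ with

$$
\sum_k\frac{\Gamma_k^2L_k}{r_k^2+\omega^2L_k^2}\le C,
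$$

and define

$$
G_c(r)=\sum_k\frac{\Gamma_k^2r_k}{r_k^2+\omega(r)^2L_k^2}.
$$

**Corollary 3** (Exact load limit). *System (21) is globally exponentially stable for all such $R_k$ and $G$ if and only if $\underline g>-G_c(r)$ for every $r\in\prod_k[\underline r_k,\overline r_k]$.*

*Proof.* By Theorem 3, it suffices to examine the linear circuits with slopes $(r,g)$. They are Hurwitz for $g>0$, because the stored energy strictly decreases. They have the eigenvalue $j\omega$ if and only if

$$
j\omega C+g+\sum_k\frac{\Gamma_k^2}{r_k+j\omega L_k}=0.
$$

The imaginary part vanishes exactly for $\omega=0$ and $|\omega|=\omega(r)$. The real part then shows that the largest $g$ with an imaginary eigenvalue is $-G_c(r)<0$. By continuity of the eigenvalues, the circuit is Hurwitz for $g>-G_c(r)$. It is not Hurwitz for $g=-G_c(r)$. ∎

**Remark 6** (Comparison with the Krasovskii function). For smooth characteristics and a constant $\lambda$,

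$$
\frac{d}{dt}(S-\lambda P)=-\sum_k(R_k'-\lambda L_k)\dot I_k^2-(G'+\lambda C)\dot V^2.
$$

So the combinations of $S$ and $P$ require $\underline g\ge-C\min_k\underline r_k/L_k$. This margin vanishes as soon as one converter is nearly lossless.

For example, take two buck converters with $L_1=L_2=1$ mH, $C=1$ mF and $r_2\in[0.5,2]\ \Omega$. Then $\omega(r)^2L_2^2\le2\ \Omega^2$. Hence $G_c(r)>r_2/(r_2^2+2)\ge2/9$ S, however small $r_1$ is. The network is therefore globally exponentially stable with the current-limited constant power load $G(V)=P_l/\max\{V,300\text{ V}\}$ for every $0\le P_l\le20$ kW.

## V. Conclusions and Future Works

We have determined when small-signal analysis decides the global stability of BM systems with constant storage elements and incremental matrices in a compact convex set. The key observations are:

(i) With one capacitor or one inductor, small-signal stability over this set is equivalent to global exponential stability of the class. With at least two of each, it is not.

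(ii) The Krasovskii function remains useful when it does not decrease. Under the condition of Theorem 1 and with constant sources, its initial value bounds every later increase of the mixed-potential function.

The results do not cover state-dependent inductances and capacitances, or the nonlinear duty cycle controllers designed in [1] for boost converters. Both are natural directions for future work.

## Appendix

In this Appendix we prove Theorem 4. Fourth-order counterexamples to Kalman's conjecture are known [10], [11], and small-parameter constructions of them are surveyed in [23]. Three-dimensional Hurwitz fields with periodic orbits are given in [13]. We give self-contained examples that have the BM structure. Both use the following standard averaging argument.

**Lemma 3** (Periodic solutions). *Consider a system with state $(x_1,x_2,z)$, smooth in the state and in a parameter $\mu$. Suppose that for $\mu=0$ it reads*

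$$
\dot x_1=x_2,\qquad\dot x_2=-x_1,\qquad\dot z=Fz+h(x_1),
$$

*with $F$ Hurwitz. Suppose that $E=\frac12(x_1^2+x_2^2)+\mu E_1(x_1,z,\mu)$ satisfies $\dot E=\mu^pd(x_1,x_2,z,\mu)$, with $E_1$ and $d$ smooth and $p\geq1$.*

*Let $z_r$ be the $2\pi$-periodic solution of $\dot z=Fz+h(r\sin t)$, and let $D(r)$ be the mean of $d(r\sin t,r\cos t,z_r(t),0)$. If $D$ takes both signs on $(0,\infty)$, then the system has a nonconstant periodic solution for all small $\mu>0$.*

*Proof.* Let $D(r_1)D(r_2)<0$, with $0<r_1<r_2$, and let $r\in[r_1,r_2]$. For small $\mu$ and $z_0$ near $z_r(0)$, the solution starting at $(0,r,z_0)$ returns transversally to $x_1=0$ at a time near $2\pi$.

The matrix $e^{2\pi F}$ does not have the eigenvalue $1$. The implicit function theorem therefore gives a continuous $z_0(r,\mu)$, with $z_0(r,0)=z_r(0)$, for which $z$ returns to its initial value.

Along this solution $E$ changes by $\mu^p(2\pi D(r)+o(1))$, uniformly in $r$. By the intermediate value theorem, the change is zero for some $r$. For that $r$, also $x_2>0$ returns to its initial value. ∎

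Below we write $\tanh(r\sin t)=\sum_{k\ge1}w_k(r)\sin kt$. This function is not a sinusoid, so $w_k(1)\ne0$ for some $k\ge2$.

### A. Two Inductors and Two Capacitors

Let $(F,b,c)$ be a minimal realization of

$$
Z_1(s)=\frac{3(s+1)}{s^2+s+2},\qquad\operatorname{Im}Z_1(j\omega)=\frac{3\omega(1-\omega^2)}{(2-\omega^2)^2+\omega^2}.
$$

With $y=x_1-\mu cz$ and $w=\tanh y$, consider

$$
\dot x_1=x_2,\qquad\dot x_2=-x_1-\mu^2\delta x_2+\mu w,\qquad\dot z=Fz+bw. \tag{22}
$$

The function $E=\frac12(x_1^2+x_2^2)-\mu\log\cosh y$ satisfies $\dot E=\mu^2(w\,c\dot z-\delta x_2^2)$. Hence

$$
2D(r)=\sum_{k\ge2}\frac{3k^2(k^2-1)}{(2-k^2)^2+k^2}\,w_k(r)^2-\delta r^2.
$$

Fix $\delta>0$ so small that $D(1)>0$. The coefficients in the sum are bounded and $\sum_kw_k^2\le2$, so $D(r)<0$ for large $r$. Lemma 3 gives a periodic solution for small $\mu>0$.

Now replace $\tanh y$ by $\theta y$, with $\theta\in[0,1]$. Two eigenvalues are close to those of $F$. The other two have the form $s=\pm j+O(\mu)$ and satisfy

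$$
s^2+\mu^2\delta s+1=\frac{\mu\theta}{1+\mu\theta Z_1(s)}=\mu\theta-3\mu^2\theta^2+O(\mu^3),
$$

because $Z_1(\pm j)=3$. Taking imaginary parts gives $\operatorname{Re}s=-\mu^2\delta/2+O(\mu^3)$, uniformly in $\theta$. So all these linear systems are Hurwitz for small $\mu>0$.

System (22) is of the form (18), with transfer function

$$
Z(s)=\mu Z_1(s)-\frac{\mu}{s^2+\mu^2\delta s+1}.
$$

This has degree four, so the realization is minimal. As in the proof of Corollary 1, (22) is then a BM system with a segment $\mathcal H$. Theorem 3 excludes $\min\{\sigma,\rho\}\le1$, so $\sigma=\rho=2$. Adding decoupled stable RL and RC cells gives all larger $\sigma$ and $\rho$. This proves part (a).

### B. Hurwitz Jacobians with One Inductor

Let $a(x_1)=\tanh x_1$ and $b(x_1)=\frac14\int_0^{x_1}a'(r)^2dr$. Let $\chi$ be smooth and compactly supported, with $\chi'\le1$ everywhere and $\chi(x_2)=x_2$ for $|x_2|\le1$. For scalar $z$, put

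$$
U=-\tfrac12z^2+\frac{\sin\mu z}{\mu}\,a(x_1)+\cos^2(\mu z)\,\chi(x_2)\,b(x_1)-\delta x_1x_2,
$$

$$
P=\tfrac12(x_2^2-x_1^2)+\mu^4U,\qquad Q=\operatorname{diag}\Big\{\begin{bmatrix}0&1\\1&0\end{bmatrix},\ \mu^4\Big\}.
$$

For $\mu>0$, the Hessian of $P$ is bounded and $Q$ has exactly one negative eigenvalue. By Remark 3, this is a BM system with $\sigma=1$ and $\rho=2$. With subscripts denoting partial derivatives, it reads

$$
\dot x_1=x_2+\mu^4U_2,\qquad\dot x_2=-x_1+\mu^4U_1,\qquad\dot z=U_z.
$$

This system is smooth at $\mu=0$, where $\dot z=-z+a(x_1)$.

The function $E=\frac12(x_1^2+x_2^2)$ satisfies $\dot E=\mu^4(x_1U_2+x_2U_1)$. For $\mu=0$ and $r\le1$, the bracket equals

$$
x_1b+x_2^2b'+z\,a'x_2-\delta r^2.
$$

Integration by parts shows that the first two terms have the same mean. Hence

$$
D(r)=\frac12\sum_{k\ge2}k^2\Big(\frac12-\frac1{1+k^2}\Big)w_k(r)^2-\delta r^2.
$$

Fix $\delta>0$ so small that $D(1)>0$. The sum is $O(r^6)$ as $r\to0$, so $D(r)<0$ for small $r$. Lemma 3 gives a periodic solution for small $\mu>0$.

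It remains to examine the Jacobians. Put $\zeta=\cos(\mu z)\,a'(x_1)$. Uniformly on $\mathbb R^3$,

$$
U_{11}=O(\mu^{-1}),\qquad U_{22}=O(1),\qquad U_{12}=\tfrac14\zeta^2\chi'-\delta,
$$

$$
U_{1z}=\zeta+O(\mu),\qquad U_{2z}=O(\mu),\qquad U_{zz}=-1+O(\mu).
$$

So the eigenvalues are $-1+O(\mu)$ and $\pm j+O(\mu)$.

Let $s$ be the eigenvalue near $j$, and put $\tilde U_{ik}=U_{ik}+U_{iz}U_{kz}/(s-U_{zz})$. Eliminating $z$ from the eigenvalue equation gives

$$
(s-\mu^4\tilde U_{12})^2=-(1+\mu^4\tilde U_{22})(1-\mu^4\tilde U_{11}).
$$

Therefore

$$
s=j+\mu^4\Big(\tilde U_{12}+\frac j2(\tilde U_{22}-\tilde U_{11})\Big)+O(\mu^6).
$$

We have $\operatorname{Im}\tilde U_{11}=-\zeta^2/2+O(\mu)$, $\operatorname{Im}\tilde U_{22}=O(\mu^2)$ and $\tilde U_{12}=U_{12}+O(\mu)$. Hence

$$
\operatorname{Re}s=\mu^4\Big(\tfrac14\zeta^2(\chi'-1)-\delta+O(\mu)\Big)\le-\tfrac12\mu^4\delta
$$

at every point of $\mathbb R^3$, for small $\mu>0$. This proves part (b). ∎
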